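# Even Cycles Determine the Smoothness Needed for Covariate-Adjusted Differential Network Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted differential network analysis asks whether an edge has the same strength in two groups of subjects with equal covariates. The test of Hudson and Shojaie assumes that every edge follows a known finite basis expansion in the covariates. We ask how smooth the networks must be for the parametric rate to survive without that assumption. For high-dimensional Gaussian networks of bounded degree, the answer depends on where the edge lies in the graph. Suppose there are $q$ covariates, the networks have smoothness $s$, and the covariate densities have smoothness $s'$. We prove that an edge can be tested at rate $n^{-1/2}$ if and only if $s\ge q/L$ and $s+s'\ge q/2$. Here $L$ is the length of the shortest even cycle, in a suitable sense, that passes through the edge and consists of covariate-dependent edges. The classical threshold $q/4$ of semiparametric theory is the case of a four-cycle, while on a forest any positive $s$ suffices. We also give a chi-squared test that is calibrated whenever both inequalities are strict.

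## 1 Introduction

Gene co-expression and brain connectivity networks change with disease, but they also change with age and other characteristics of a subject. A comparison between disease groups that ignores these covariates can attribute their effect to the disease.

Hudson and Shojaie [1] address this problem by treating each edge weight as a function of the covariates and testing whether the function is the same in both groups. They assume that all edge weights lie in the span of a few known basis functions. This assumption matters: in their simulations, a misspecified basis raises the type-I error rate from a nominal .05 to more than .3. They suggest nonparametric adjustment as a topic for further work.

Semiparametric theory suggests what to expect. An edge weight is a nonlinear function of the conditional covariance matrix. Root-$n$ inference on an integral of a nonlinear function of an unknown $q$-variate curve typically requires $q/4$ derivatives [2, 3, 4]. However, the inference in [1] takes the residual variance of a node to be free of the covariates, as does the graphical regression model of Zhang and Li [5]. The covariates then act only through the edges of a sparse graph. It is natural to ask whether the shape of that graph affects how much smoothness is needed.

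In this paper, we show that it does, and we find the exact threshold for every edge of every graph of bounded degree. The threshold is $q/L$, where $L$ is the length of the shortest balanced cycle through the edge (Section 2.2). The reason is that the sufficient statistics around an even cycle satisfy an identity, such as
$$(x_1x_2)(x_3x_4)=(x_2x_3)(x_4x_1).$$
Rough fluctuations around the cycle can use this identity to imitate a shift in one edge. We prove that these identities are the only obstruction that the network creates.

Our work is related to kernel methods for covariate-dependent networks [6, 7], which give inference at nonparametric rates. The closest methods are the higher-order orthogonal scores of Waterman and Lindsay [8], Mackey et al. [9], and Bonhomme et al. [10, 11]. Our scores are of this type, and we borrow from [10, 11] the idea of projecting on powers of the sufficient statistic. Inserting a rate-optimal nonparametric estimate into our score would require $s>q/(L-2)$. To reach $q/L$, we combine undersmoothing [12] with Taylor expansions estimated from independent samples [13, 14]. Our lower bounds use random perturbations on small cells and moment matching, as in [4, 15]. The condition $s+s'\ge q/2$ is familiar from covariate-adjusted means [4], and the correspondence between even closed walks and identities among edge monomials is classical [16, 17]. To our knowledge, the graph-dependent threshold is new in both directions.

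Section 2 sets up the problem and states the main result. Section 3 constructs the test, and Section 4 describes the matching impossibility result. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Overview of the Framework

### 2.1 Covariate Adjustment without a Basis Expansion

We observe $n$ independent subjects in each group $g\in\{\mathrm I,\mathrm{II}\}$. The covariates $W^g\in[0,1]^q$ have an unknown density $\pi^g$. Given $W^g=w$, the centered nodes $X^g\in\mathbb R^p$ are Gaussian with precision matrix $\Theta^g(w)$. As in [1], we write the density as
$$
f^g(x\mid w)\propto\exp\Big\{\sum_a\eta^g_a(w)T_a(x)\Big\},\qquad T_{\{j,k\}}(x)=-x_jx_k .
$$
The sum runs over unordered pairs $a=\{j,k\}$, including the *loops* $j=k$. Thus $\eta_{\{j,k\}}=\Theta_{jk}$ for $j\ne k$, and $\eta_{\{j,j\}}=\Theta_{jj}/2$.

Let $\mathcal E$ be the edge set of a graph with maximum degree at most $\Delta$. Let $\mathcal V$ be the set of edges of $\mathcal E$ and loops that may vary with the covariates. Constant residual variances correspond to $\mathcal V$ having no loops. We treat $\mathcal E$ and $\mathcal V$ as known until Section 3.3.

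The $C^s$ norm of a function is the largest of the sup norms of its derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. For fixed $s,s'>0$ and $K>1$, our model consists of all distributions satisfying the following conditions.

* **(A1)** The eigenvalues of $\Theta^g(w)$ lie in $[1/K,K]$, and each entry has $C^s$ norm at most $K$.
* **(A2)** Off-diagonal entries outside $\mathcal E$ are zero. Entries outside $\mathcal V$ are constant in $w$, with unknown values that may differ by group.
* **(A3)** The density $\pi^g$ is at least $1/K$ and has $C^{s'}$ norm at most $K$.

The number of nodes and the graphs may change arbitrarily with $n$.

For an edge $e\in\mathcal E\cap\mathcal V$, the null hypothesis of [1] is
$$G^0_e:\ \eta^{\mathrm I}_e(w)=\eta^{\mathrm{II}}_e(w)\quad\text{for all }w .$$
Let $\phi=(\phi_1,\dots,\phi_d)^\top$ be bounded and orthonormal on $[0,1]^q$, with $\phi_1=1$, and define
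$$\alpha^g=\int\phi(w)\,\eta^g_e(w)\,dw .$$
When the basis expansion is correct, $\alpha^g$ is the coefficient vector of [1]. Here the basis only specifies the directions in which we want power.

Let $R_n(\delta)$ be the infimum, over all tests, of the worst type-I error under $G^0_e$ plus the worst type-II error under $\|\alpha^{\mathrm I}-\alpha^{\mathrm{II}}\|\ge\delta$. We call $e$ *root-$n$ testable* if
$$\lim_{C\to\infty}\limsup_{n\to\infty}R_n(Cn^{-1/2})=0.$$

Equal covariate distributions do not remove the need for adjustment. For example, take $p=2$ with $\Theta^g_{11}=1$, $\Theta^g_{22}=c^g$ and $\Theta^g_{12}=\eta(w)$. The conditional slope of $X_1$ on $X_2$ is $-\eta(w)$ in both groups, but the unadjusted slope is
$$
-\,\mathbb E\Big[\frac{\eta(W)}{c^g-\eta(W)^2}\Big]\Big/\,\mathbb E\Big[\frac1{c^g-\eta(W)^2}\Big],
$$
which generally depends on $g$. (The unweighted average given in Section 2.3 of [1] is valid when the covariance of the regressors is free of $W$.)

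### 2.2 Balanced Cycles

Call $z\in\mathbb Z^{\mathcal V}$ *balanced* if the values $z_a$ on the pairs meeting each node sum to zero, with loops counted twice. For a multi-index $u$, write $T^u=\prod_aT_a^{u_a}$ and $|u|=\sum_au_a$, and let $1_a$ denote a unit multi-index. Then $T^u=T^v$ as polynomials in $x$ exactly when $u-v$ is balanced. We define
$$L(e)=\min\{\|z\|_1:\ z\in\mathbb Z^{\mathcal V}\text{ is balanced and }z_e\ne0\},$$
with $L(e)=\infty$ if there is no such $z$.

Alternating signs around an even cycle give a balanced vector. So do two odd cycles joined by a path, with weights $\pm2$ on the path. The positive and negative parts of a balanced vector have equal size, and the $T_a$ are distinct. Hence a finite $L(e)$ is even and at least four.

### 2.3 The Relationship between Cycle Length and Smoothness

**Theorem 1.** *Assume (A1)–(A3), and let $L=L(e)\in\{4,6,\dots,\infty\}$ be fixed. Then $e$ is root-$n$ testable if and only if*
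$$s\ge q/L\qquad\text{and}\qquad s+s'\ge q/2. \tag{1}$$
*If either inequality fails, then $R_n(Cn^{-1/2})\to1$ for every $C$. If the first fails, this holds even when the covariates are known to be uniform in both groups.*

The second inequality is the price of confounding. The first comes from the network and is present even in a randomized study.

## 3 Covariate-Adjusted Differential Network Analysis Using Polynomial Scores

Fix an integer $\ell\ge2$ with $2\ell\le L(e)$. We estimate $\alpha^g$ separately in each group and drop the superscript $g$.

### 3.1 Scores for a Single Subject

Let $B$ be the set of nodes within distance $2\ell$ of the endpoints of $e$ in $\mathcal E$. Its *boundary* consists of the nodes at distance exactly $2\ell$. We discard all nodes outside $B$, write $X$ for the remaining vector, and write $\Sigma(w)$ for its conditional covariance.

Let $\mathcal V'$ contain the pairs of $\mathcal V$ inside $B$, together with all pairs and loops of boundary nodes. Split the natural parameter of $X$ as $\vartheta=(\theta,\gamma)$, where $\theta$ is indexed by $\mathcal V'$. In Appendix A.1, we show that $\gamma$ is constant in $w$ and that $\theta_e(w)=\eta_e(w)$.

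Put
$$s_0=\min(s,s',1),\qquad \kappa=\frac{s_0}{4s_0+2q},\qquad N=\lceil1/\kappa\rceil .$$
We construct one score for $a=e$, with order $k_a=\ell$, and one for each pair $a\notin\mathcal V'$ in $B$, with order $k_a=N$. Let $\mathcal U_a$ contain all multi-indices with $|u|\le1$, and all those supported on $\mathcal V'$ with $|u|<k_a$. Given a trial value $\vartheta'$, let $\psi_a(\cdot\,;\vartheta')$ be the polynomial in the span of $\{T^u:u\in\mathcal U_a\}$ that satisfies
$$
\mathbb E_{\vartheta'}\big[\psi_aT^u\big]=u_a\,\mathbb E_{\vartheta'}\big[T^{u-1_a}\big]\qquad\text{for all }u\in\mathcal U_a . \tag{2}
$$
The right side is zero when $u_a=0$.

In Appendix A.2, we show that the absence of short balanced cycles through $e$ makes (2) solvable. When $\gamma'=\gamma$, the quantity $\theta'_e+\psi_e(X;\vartheta')$ then estimates $\theta_e$ from one subject with bias $O(\|\theta-\theta'\|^\ell)$. For instance, take two nodes, unit diagonal, the identity as trial value, and $\ell=5$. Then $\psi_e=\frac{11}8T_e-\frac1{24}T_e^3$, and its mean is $\theta_e+O(\theta_e^5)$.

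### 3.2 Covariate Adjustment via Local Expansions

Divide half of the sample into $N+1$ folds of nearly equal size. From one fold, compute histogram estimates $\hat\pi$ and $\hat\Sigma$ with bin width of order $n^{-1/(2s_0+q)}$. Read $\hat\theta(w)$ from $\hat\Sigma(w)^{-1}$ and $\gamma^{(0)}$ from $\hat\Sigma(0)^{-1}$. For $r=1,\dots,N$, use a fresh fold to update
$$
\gamma_a^{(r)}=\gamma_a^{(r-1)}+\operatorname{average}_i\ \psi_a\big(X_i;\hat\theta(W_i),\gamma^{(r-1)}\big),
$$
and set $\hat\gamma=\gamma^{(N)}$. From the other half of the sample, take folds $D_0,\dots,D_N$ with independent Poisson sizes of mean $\nu=n/(4N+4)$.

Partition $[0,1]^q$ into cubes $Q$ of side $h=1/\lceil n^{1/q}\rceil$. Each cube contains a bounded number of subjects on average. On $Q$, let $b=(b_c)$ be a basis for the polynomials of degree less than $\max(s,s')$, orthonormal under the uniform distribution on $Q$, with $b_1=1$. Define the local moments
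$$
m_Q=h^{-q}\int_Q\Big(b(w)b(w)^\top,\ \{b_c(w)\Sigma(w)\}_c\Big)\pi(w)\,dw .
$$
Let $\hat m_Q$ be the same expression with $\hat\pi$ and $\hat\Sigma$. Each fold $D_r$, $r\ge1$, also gives the unbiased estimate
$$
\tilde m_{Q,r}=(\nu h^q)^{-1}\sum_{i\in D_r:\,W_i\in Q}\Big(b(W_i)b(W_i)^\top,\ \{b_c(W_i)X_iX_i^\top\}_c\Big).
$$

A candidate value $m=(A,\{\Gamma_c\})$ determines the local polynomial fits
$$
\pi(w;m)=\sum_cb_c(w)A_{c1},\qquad \Sigma(w;m)=\sum_{c,c'}b_c(w)(A^{-1})_{cc'}\Gamma_{c'} .
$$
Read $\theta(w;m)$ from $\Sigma(w;m)^{-1}$, and put
$$
\Phi_Q(m)=\nu\int_Q\phi(w)\{\theta_e(w;m)-\hat\theta_e(w)\}\,dw+\sum_{i\in D_0:\,W_i\in Q}\phi(W_i)\,\frac{\psi_e\big(X_i;\theta(W_i;m),\hat\gamma\big)}{\pi(W_i;m)} .
$$
We would like to evaluate $\Phi_Q$ at the unknown $m_Q$. Instead, we estimate its Taylor polynomial about $\hat m_Q$ without bias:
$$
\xi_Q=\sum_{r=0}^N\frac1{r!}\,\nabla^r\Phi_Q(\hat m_Q)\big[\tilde m_{Q,1}-\hat m_Q,\dots,\tilde m_{Q,r}-\hat m_Q\big].
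$$
Our estimates of $\alpha$ and of its sampling variance are
$$
\hat\alpha=\int\phi\,\hat\theta_e\,dw+\nu^{-1}\sum_Q\xi_Q,\qquad \hat\Omega=\nu^{-2}\sum_Q\xi_Q\xi_Q^\top .
$$
All steps are well defined with probability tending to one. Otherwise the output may be set arbitrarily.

Let $\sigma=\min(\ell s,s+s')$. In Appendix A.3, we prove that
$$\hat\alpha-\alpha=O_P(n^{-1/2}+n^{-\sigma/q}),$$
with no dependence on $p$. When $\sigma>q/2$, the statistic
$$
S_e=(\hat\alpha^{\mathrm I}-\hat\alpha^{\mathrm{II}})^\top(\hat\Omega^{\mathrm I}+\hat\Omega^{\mathrm{II}})^{-1}(\hat\alpha^{\mathrm I}-\hat\alpha^{\mathrm{II}})
$$
is asymptotically $\chi^2_d$ under $G^0_e$, whether or not the basis is correctly specified.

### 3.3 Covariate Adjustment with an Unknown Graph

The graphs can be learned under a minimum signal condition. Suppose that $r_n=\{\log(np)/n\}^{s_0/(2s_0+q)}\to0$, and choose $\tau_n$ with $\tau_n/r_n\to\infty$. Assume that:

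* each entry in $\mathcal E\setminus\{e\}$ reaches absolute value $\tau_n$ in some group;
* each entry in $\mathcal V\setminus\{e\}$ has range at least $\tau_n$ over $w$ in some group.

In Appendix A.4, we show that thresholding then recovers both graphs, so the conclusions above continue to hold. No signal condition is placed on the tested edge.

## 4 Limits of Covariate-Adjusted Differential Network Analysis

Suppose that $s<q/L$. In Appendix B, we show that no test reliably detects differences smaller than a constant multiple of
$$n^{-Ls/(Ls+q)},$$
which exceeds $n^{-1/2}$ by a power of $n$.

The proof places independent random perturbations of size $\varepsilon$ on a shortest balanced cycle, within cubes so small that most subjects are alone in their cube. Under the null, the two groups share the perturbation of $e$. Under the alternative, its mean differs between the groups by order $\varepsilon^{L/2}$.

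The identity $T^u=T^v$ yields a differential operator that annihilates the Gaussian likelihood but does not annihilate $\eta_e$. We use this operator to hide the shift from isolated subjects, to arbitrarily high order. The rare cubes with several subjects, from either group, reveal a difference of order only $\varepsilon^{L/2}$. To obtain both properties, we draw each edge weight as a random polynomial in a bump function and prescribe the moments of its coefficients. A variant of the construction shows that $s+s'\ge q/2$ is necessary.

## 5 Examples

The table evaluates the first condition in (1). Except in the last row, $\mathcal V$ has no loops.

| Covariate-dependent graph $\mathcal V$ | $L(e)$ | Requirement |
|---|---|---|
| A forest, or a graph whose only cycle is odd | $\infty$ | any $s>0$ |
| Bipartite, with shortest cycle through $e$ of length $k$ | $k$ | $s\ge q/k$ |
| Two disjoint triangles joined by $e$ | 8 | $s\ge q/8$ |
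| Two triangles sharing one node | 6 | $s\ge q/6$ |
| Any graph with loops at both endpoints of $e$ | 4 | $s\ge q/4$ |

With Lipschitz networks and sufficiently smooth covariate densities, one can therefore adjust for up to $L(e)$ covariates at the parametric rate, and no more. This means four on a square lattice, six on a hexagonal lattice, and any fixed number on a tree or a triangle. The last row comes from $(x_jx_k)^2=x_j^2x_k^2$ and explains why $q/4$ appears when the whole precision matrix may vary.

Only the neighborhood of $e$ matters. If $\mathcal V$ is a tree within a growing distance of $e$, as for a typical edge of a large random regular graph, then $L(e)\to\infty$. The test of Section 3 is then valid for every $s>0$ with $s+s'>q/2$.

## 6 Discussion

We have characterized when an edge can be compared between groups at the parametric rate after nonparametric covariate adjustment. Different edges of one network can require different amounts of smoothness, and edges far from short even cycles require much less than $q/4$ derivatives.

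Several questions remain. When (1) fails, put $\sigma=\min(Ls/2,s+s')$. Our bounds place the separation rate between $n^{-2\sigma/(2\sigma+q)}$ and $n^{-\sigma/q}$, and we have not determined its exact exponent. The test is designed to attain the threshold and uses known smoothness levels. Its variance may be large for large $\ell$ or $N$, and we make no claim about efficiency or small-sample behavior. Finally, we have assumed centered Gaussian nodes. Unknown conditional means and discrete nodes introduce further identities among the sufficient statistics, and we expect these to change the threshold.

## Appendix

Constants denoted by $C$ or $c$ may change from line to line. They do not depend on $n$, on $p$, or on the distribution within the model.

### A Polynomial Score Estimator

#### A.1 Reduction to a Neighborhood

**Lemma 1.** *The size of $B$ is bounded. The matrix $\Sigma(w)$ has eigenvalues in $[1/K,K]$ and bounded $C^s$ norm. Moreover, $\gamma$ is constant in $w$, $\theta_e=\eta_e$, and every balanced $z\in\mathbb Z^{\mathcal V'}$ with $\|z\|_1<2\ell$ has $z_e=0$.*

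**Proof of Lemma 1.** The size of $B$ is bounded in terms of $\Delta$ and $\ell$. Each row of $\Theta$ has at most $\Delta+1$ nonzero entries, so the bounds in (A1) also hold in operator norm, up to a factor $\Delta+1$. The identities
$$
\partial\Theta^{-1}=-\Theta^{-1}(\partial\Theta)\Theta^{-1},\qquad \Theta(w)^{-1}-\Theta(w')^{-1}=\Theta(w)^{-1}\{\Theta(w')-\Theta(w)\}\Theta(w')^{-1}
$$
then bound the $C^s$ norm of $\Theta^{-1}$ independently of $p$. Since $\Sigma$ is a principal submatrix of $\Theta^{-1}$, the claims about $\Sigma$ follow.

Next,
$$\Sigma^{-1}=\Theta_{BB}-\Theta_{BB^c}(\Theta_{B^cB^c})^{-1}\Theta_{B^cB}.$$
Only boundary nodes have neighbors outside $B$, so the correction is supported on pairs of boundary nodes. This gives the claims about $\gamma$ and $\theta_e$.

Finally, suppose that $z\in\mathbb Z^{\mathcal V'}$ is balanced, with $\|z\|_1<2\ell$ and $z_e\ne0$. Its restriction to the connected component of its support containing $e$ is still balanced. A path from $e$ uses at least $2\ell$ edges of $\mathcal E$ before first reaching the boundary, so this component contains no boundary node. The restriction is therefore supported on $\mathcal V$, which contradicts $L(e)\ge2\ell$. ∎

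#### A.2 Existence and Bias of the Scores

**Lemma 2.** *The system (2) has a unique solution, whose coefficients are smooth in $\vartheta'$. Uniformly over $\vartheta$ in a compact subset of the parameter space and $\|\vartheta-\vartheta'\|\le c$,*
$$
\big|\mathbb E_\vartheta\psi_a(X;\vartheta')-(\vartheta_a-\vartheta'_a)\big|\le C\big(\|\theta-\theta'\|^{k_a}+\|\gamma-\gamma'\|\,\|\vartheta-\vartheta'\|\big). \tag{3}
$$

**Proof of Lemma 2.** Each $T^u$ is a monomial in $x$ of degree $2|u|$, multiplied by $(-1)^{|u|}$. Suppose that distinct $u,v\in\mathcal U_a$ give the same monomial. Then $|u|=|v|\ge2$, so both are supported on $\mathcal V'$.

If $a\notin\mathcal V'$, then $u_a=v_a=0$. If $a=e$, then $u-v$ is balanced and has norm less than $2\ell$, so $u_e=v_e$ by Lemma 1. In both cases $u_aT^{u-1_a}=v_aT^{v-1_a}$, and the equations for $u$ and $v$ coincide.

After duplicates are removed, the matrix of the system is a Gram matrix of distinct monomials under a nonsingular Gaussian distribution. It is invertible and smooth in $\vartheta'$, which proves the first claim.

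Put $y=\vartheta-\vartheta'$. By exponential tilting, the expression inside the absolute value in (3) equals
$$
\frac{J(y)}{\mathbb E_{\vartheta'}\exp\langle y,T\rangle},\qquad J(y)=\mathbb E_{\vartheta'}\big[(\psi_a-y_a)\exp\langle y,T\rangle\big].
$$
Equation (2) says that $\partial^uJ(0)=0$ for $u\in\mathcal U_a$. Taylor's theorem gives
$$|J(\theta-\theta',0)|\le C\|\theta-\theta'\|^{k_a},\qquad \|\nabla J(y)\|\le C\|y\|.$$
The mean value theorem in the $\gamma$ coordinates now yields (3). ∎

#### A.3 Limiting Distribution

**Theorem 2.** *Fix $\ell\ge2$ and let $\sigma=\min(\ell s,s+s')$. Along every sequence of graphs and distributions satisfying (A1)–(A3) and $L(e)\ge2\ell$,*
$$\hat\alpha^g-\alpha^g=O_P(n^{-1/2}+n^{-\sigma/q}).$$
*If $\sigma>q/2$, then $S_e\to_d\chi^2_d$ when $\alpha^{\mathrm I}=\alpha^{\mathrm{II}}$, and $S_e\to\infty$ in probability when $n^{1/2}\|\alpha^{\mathrm I}-\alpha^{\mathrm{II}}\|\to\infty$.*

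**Proof of Theorem 2.** Up to relabeling, there are finitely many possible triples $(B,\mathcal V',e)$. The constants in Lemma 2 are therefore uniform over graphs.

*Initial estimates.* Let $\omega=n^{-\kappa}$. The histograms have bias $O(n^{-2\kappa})$. By Bernstein's inequality and a union bound over bins, their stochastic error is $O_P(n^{-2\kappa}\sqrt{\log n})$ in sup norm. Hence $\hat\pi,\hat\Sigma,\hat\theta$ and $\gamma^{(0)}$ all have error $o_P(\omega)$.

Condition on the earlier folds and apply (3) and Chebyshev's inequality to each update. Inductively, $\gamma^{(r)}-\gamma=o_P(\omega)$ and
$$
\|\gamma^{(r)}-\gamma\|\le C\omega\|\gamma^{(r-1)}-\gamma\|+C\omega^N+O_P(n^{-1/2}).
$$
Since $\omega^N\le n^{-1}$, we obtain $\hat\gamma-\gamma=O_P(n^{-1/2})$.

From now on, condition on the first half of the sample. We may assume that the initial errors are at most $\omega$ and that $\|\hat\gamma-\gamma\|\le n^{-1/2}\log n$. The Poisson folds fit within the second half with probability tending to one, so we may treat them as independent Poisson processes. The vectors $\xi_Q$ are then independent.

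*Local approximation.* The matrix $A$ in $m_Q$ has eigenvalues in $[1/K,K]$. The functions $\bar\pi=\pi(\cdot\,;m_Q)$ and $\Sigma(\cdot\,;m_Q)$ are the unweighted polynomial projection of $\pi$ and the $\pi$-weighted polynomial projection of $\Sigma$ on $Q$. Both projections are bounded in sup norm and reproduce the relevant Taylor polynomials. With $\bar\theta=\theta(\cdot\,;m_Q)$, it follows that
$$
\|\bar\pi-\pi\|_\infty\le Ch^{s'},\qquad\|\bar\theta-\theta\|_\infty\le Ch^s. \tag{4}
$$

On a ball of fixed small radius about $m_Q$, all inverses in $\Phi_Q$ are bounded, and the trial parameters remain in a compact subset of the parameter space. On this ball, $\Phi_Q$ and its derivatives up to order $N+1$ are bounded by $CY_Q$, where
$$Y_Q=1+\sum_{i\in D_0:\,W_i\in Q}(1+\|X_i\|)^{2\ell}.$$
Because $\nu h^q\asymp1$, the variables $Y_Q$ and $\tilde m_{Q,r}$ have bounded moments of every fixed order. Also $\|\hat m_Q-m_Q\|\le C\omega$. Thus $\mathbb E\|\xi_Q\|^4\le C$.

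By independence of the folds and multilinearity, $\mathbb E[\xi_Q\mid D_0]$ is the Taylor polynomial of $\Phi_Q$ about $\hat m_Q$, evaluated at $m_Q$. Therefore
$$
\big\|\mathbb E[\xi_Q\mid D_0]-\Phi_Q(m_Q)\big\|\le C\omega^{N+1}Y_Q . \tag{5}
$$

*Bias.* By (3) and (4),
$$
\mathbb E_{\vartheta(w)}\psi_e(X;\bar\theta(w),\hat\gamma)=\theta_e(w)-\bar\theta_e(w)+R(w),\qquad\|R\|_\infty\le Ch^{\ell s}+o(n^{-1/2}).
$$
Taking the mean of the Poisson sum gives
$$
\mathbb E\,\Phi_Q(m_Q)=\nu\int_Q\phi\,\Big\{\theta_e-\hat\theta_e+\Big(\frac\pi{\bar\pi}-1\Big)(\theta_e-\bar\theta_e)+\frac\pi{\bar\pi}R\Big\}\,dw .
$$
Together with (4) and (5), this shows that $\max_Q\|\mathbb E\xi_Q\|\to0$ and
$$\|\mathbb E\hat\alpha-\alpha\|\le C(h^{s+s'}+h^{\ell s})+o(n^{-1/2}).$$
There are $O(n)$ cubes, so $\Omega=\operatorname{Var}(\hat\alpha)=O(1/n)$. This proves the rate.

*Normality.* Equation (2) with $u=1_e$ gives $\mathbb E_{\vartheta'}[\psi_eT_e]=1$. By continuity and the Cauchy–Schwarz inequality, $\mathbb E_{\vartheta(w)}\psi_e(X;\bar\theta(w),\hat\gamma)^2\ge c$ for large $n$. The variance formula for Poisson sums then yields
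$$\operatorname{Var}\{\Phi_Q(m_Q)\}\succeq c\,\nu\int_Q\phi\phi^\top dw.$$
We also have $\operatorname{Var}(\xi_Q)\succeq\operatorname{Var}(\mathbb E[\xi_Q\mid D_0])$. Summing over cubes and using (5) gives $\Omega\succeq cI/n$.

Lyapunov's theorem now shows that $\Omega^{-1/2}(\hat\alpha-\mathbb E\hat\alpha)$ is asymptotically standard normal. The fourth-moment bound and $\max_Q\|\mathbb E\xi_Q\|\to0$ give $n(\hat\Omega-\Omega)\to0$ in probability. When $\sigma>q/2$, the bias is $o(n^{-1/2})$. Both claims about $S_e$ follow from the independence of the groups. ∎

#### A.4 Recovery of the Graphs

We use the argument of Cai et al. [18]. Let $\check\Sigma$ be the histogram estimate of the full $p\times p$ covariance matrix, with bin width of order $r_n^{1/s_0}$. With probability tending to one, each bin contains at least $c\log(np)/r_n^2$ subjects. Bernstein's inequality then gives $\sup_w\|\check\Sigma-\Theta^{-1}\|_{\max}=O_P(r_n)$.

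In each bin, let $\check\Theta$ minimize $\|\check\Theta\check\Sigma-I\|_{\max}$ over symmetric matrices with absolute row sums at most $(\Delta+1)K$. Each $\Theta(w)$ in the bin is feasible and has objective $O_P(r_n)$. The identity
$$\check\Theta-\Theta=(\check\Theta\check\Sigma-I)\Theta-\check\Theta(\check\Sigma\Theta-I)$$
therefore gives $\sup_w\|\check\Theta-\Theta\|_{\max}=O_P(r_n)$.

Threshold the largest absolute values of the off-diagonal entries, and the ranges of all entries, at $\tau_n/2$. Take unions over groups and include $e$. Under the conditions of Section 3.3, this returns $\mathcal E$ and $\mathcal V$ with probability tending to one. On that event, the test coincides with the one for known graphs.

### B Lower Bounds

**Theorem 3.** *Let either (i) $\sigma=Ls/2$ with $L=L(e)<\infty$, or (ii) $\sigma=s+s'$. Suppose that $\sigma<q/2$. For every $\iota>0$, there is $c>0$ such that*
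$$\liminf_{n\to\infty}R_n\big(c\,n^{-2\sigma/(2\sigma+q)}\big)\ge1-\iota .$$
*In case (i), this holds with $\pi^{\mathrm I}=\pi^{\mathrm{II}}=1$.*

The proof occupies Sections B.1–B.3.

#### B.1 Reduction to a Single Cube

Partition $[0,1]^q$ into cubes of side $h=1/\lceil n^{2/(2\sigma+q)}\rceil$. Then $n^2h^{q+2\sigma}\le1$, and $nh^q$ tends to zero polynomially. Fix an integer $M$, at least $L$ in case (i), so large that
$$
nh^{s(M+1)}\to0,\qquad h^{-q}(2nh^q)^{M+1}\to0. \tag{6}
$$
For a small constant $c_1$, put $\varepsilon=c_1h^s$ and $\varepsilon'=c_1h^{s'}$. Let $\delta=\varepsilon^{L/2}$ in case (i) and $\delta=\varepsilon\varepsilon'$ in case (ii).

Let $\chi$ be a nonzero smooth function with compact support in $(0,1)^q$, and let $\chi_Q$ be its rescaling to $Q$. A sum of fixed powers of the $\chi_Q$ with bounded coefficients has $C^s$ norm $O(h^{-s})$, and likewise for $s'$. The perturbations below therefore satisfy (A1)–(A3) when $c_1$ is small.

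In each cube, we independently draw coefficients $(U^{\mathrm I},U^{\mathrm{II}})$ from a prior $\Pi_0$ or $\Pi_1$. Every cube will have covariate probability $h^q$, whatever the coefficients. Given which subjects fall in a cube, let $F_0$ and $F_1$ be the mixture densities of their data under the two priors. We will verify the following properties, with constants independent of $c_1$.

* **(P1)** For one subject, $\int|F_1-F_0|\le C\varepsilon^{M+1}$.
* **(P2)** For at most $M$ subjects, $\int(F_1-F_0)^2/F_0\le C\delta^2$.
* **(P3)** Under $\Pi_0$, the hypothesis $G^0_e$ holds. Under $\Pi_1$, the integral $\int(\eta^{\mathrm I}_e-\eta^{\mathrm{II}}_e)\,dw$ has mean $c_3\delta$ for some $c_3\ne0$.

These properties imply the theorem. The allocation of subjects to cubes has the same law under both priors, and the cubes are independent given the allocation. By (6), no cube has more than $M$ subjects with probability tending to one. The expected number of cubes with at least two subjects is at most $2n^2h^q$.

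Squared Hellinger distance is bounded and subadditive over products. It is dominated by both the $L^1$ distance and the chi-squared divergence. For the two mixture laws of the full data, it is therefore at most
$$o(1)+Cn\varepsilon^{M+1}+Cn^2h^q\delta^2\le o(1)+Cc_1^2 .$$

The integral in (P3) is the first coordinate of $\alpha^{\mathrm I}-\alpha^{\mathrm{II}}$, and its variance is $O(h^q)=o(\delta^2)$. Hence $\|\alpha^{\mathrm I}-\alpha^{\mathrm{II}}\|\ge|c_3|\delta/2$ with probability tending to one under $\Pi_1$. Every test thus has total error at least $1-Cc_1-o(1)$ at this separation. Choosing $c_1$ small gives the conclusion.

Both constructions use two elementary facts.

First, let $f_\theta$ be a Gaussian density of fixed dimension whose natural parameter differs by $\theta$ from that of $f_0$. For any small $c>0$ and all sufficiently small $\theta$, we have $f_\theta\ge C^{-1}f_0\exp(-c\|x\|^2)$. Its $\theta$-derivatives up to any fixed order are bounded by $Cf_0\exp(c\|x\|^2)$. The pointwise Taylor bounds below therefore imply the integrated bounds (P1) and (P2).

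Second, for $U$ uniform on $[-1,1]$, there are polynomials $P_0,\dots,P_M$ with
$$\mathbb E[P_i(U)U^j]=\mathbf 1\{i=j\},\qquad 0\le i,j\le M,$$
obtained by inverting the moment matrix. For a vector $U$ of independent uniforms and a multi-index $m$, let $P_m(U)$ be the corresponding product. Integration against $P_m$ extracts the coefficient of $U^m$ from any polynomial of degree at most $M$ in each variable. In particular, $P_m$ integrates to zero over any variable that occurs in $U^m$.

#### B.2 Necessity of the Cycle Condition

Let $\ell=L/2$ and take $\chi\ge0$. Choose a balanced $z$ with $\|z\|_1=L$ and $z_e>0$. Let $\mathcal S$ be its support, and let $u$ and $v$ be its positive and negative parts. Then $|u|=|v|=\ell$ and $T^u=T^v$.

We first recall the standard fact that $u_e\le2$. Take $u_a$ red and $v_a$ blue copies of each pair $a$, and match red ends with blue ends at each node. This splits the copies into closed trails of alternating color, each of which gives a balanced vector. By minimality, a trail containing $e$ uses all the copies. If it crossed $e$ twice in the same direction, the stretch from the start of one crossing to the start of the other would be a shorter closed alternating trail containing $e$. Hence $u_e\le2$.

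*An operator that annihilates the likelihood.* Let the nodes not meeting $\mathcal S$ be independent standard normals, which we may ignore. On the remaining nodes, let $f_0$ have precision $I-c_0A$. Here $A$ is the adjacency matrix of the non-loop edges of $\mathcal S$, and $c_0>0$ is small. For $\theta\in\mathbb R^{\mathcal S}$, write
$$f_\theta=f_0\exp\langle\theta,T\rangle/Z(\theta),\qquad Z(\theta)=\mathbb E_{f_0}\exp\langle\theta,T\rangle .$$
For a smooth function $J$ of $\theta$, define
$$\Lambda J=(\partial^u-\partial^v)(ZJ)\big|_{\theta=0}.$$
For every $x$,
$$
\Lambda f_\theta(x)=f_0(x)\{T^u(x)-T^v(x)\}=0. \tag{7}
$$

Put $\lambda_\mu=\Lambda\theta^\mu$. Then $\lambda_\mu=0$ if $\mu=0$, if $|\mu|>\ell$, or if $\mu_e>2$. On the other hand,
$$\lambda_{1_e}=u_e\,\mathbb E_{f_0}T^{u-1_e}\ne0.$$
To see this, note that the covariance matrix $\sum_{r\ge0}c_0^rA^r$ has nonnegative entries, and positive entries on $\mathcal S$. Isserlis' formula expresses $(-1)^{\ell-1}\mathbb E_{f_0}T^{u-1_e}$ as a sum of products of covariances over all pairings of the factors. Every term is nonnegative, and the pairing along the edges is positive.

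*The priors.* Let $U=(U_{a,r})$, for $a\in\mathcal S$ and $1\le r\le\ell$, consist of independent uniforms. Assign *weight* $r$ to $U_{a,r}$, and define
$$\theta_a(t;U)=\sum_{r=1}^{\ell}U_{a,r}t^r .$$
On the cube $Q$, group $g$ has uniform covariates and conditional density $f_{\theta(t;U^g)}$, where $t=\varepsilon\chi_Q(w)$.

For each $\mu$ with $\lambda_\mu\ne0$, choose a monomial $U^{m(\mu)}$ in the expansion of $\theta(t;U)^\mu$ as follows. Take the term of order $\ell-|\mu|+1$ from one factor, and the first-order term from every other factor. This monomial has weight $\ell$, and its coefficient is $k_\mu t^\ell$ for some integer $k_\mu\ge1$. It does not occur in $\theta(t;U)^{\mu'}$ for $\mu'\ne\mu$. Hence the bounded function
$$\rho(U)=\sum_{\mu:\,\lambda_\mu\neq0}(\lambda_\mu/k_\mu)\,P_{m(\mu)}(U)$$
satisfies
$$
\mathbb E\big[\rho(U)\,\theta(t;U)^\mu\big]=t^\ell\lambda_\mu\qquad\text{for all }t\text{ and all }|\mu|\le M. \tag{8}
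$$

Call $U_{e,r}$ *shared* if $r<\ell/2$. Every $U^{m(\mu)}$ contains a variable that is not shared. This is clear if $\mu$ involves a pair other than $e$. Otherwise $|\mu|\le2$, and the monomial contains $U_{e,r}$ with $r\ge\ell-1\ge\ell/2$. Therefore $\rho$ has conditional mean zero given the shared variables.

We define three laws for $(U^{\mathrm I},U^{\mathrm{II}})$.

* Under $\Pi_0$, the two vectors are uniform, agree in all coordinates $U_{e,r}$, and are otherwise independent.
* Under $\Pi_*$, they are uniform, agree in the shared coordinates, and are otherwise independent.
* The law $\Pi_1$ has density $1+c_2\rho(U^{\mathrm I})$ with respect to $\Pi_*$, where $c_2=1/\|\rho\|_\infty$.

Since $\rho$ has conditional mean zero, $U^{\mathrm{II}}$ remains uniform under $\Pi_1$.

*Verification of (P1).* A single subject from group II has the same law under both priors. For a subject from group I, the density difference is $c_2\mathbb E[\rho(U)f_{\theta(t;U)}(x)]$. Expand $f_\theta$ to degree $M$ in $\theta$. By (8), the Taylor polynomial contributes $c_2t^\ell\Lambda f_\theta(x)$, which vanishes by (7). The remainder is $O(\varepsilon^{M+1})$.

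*Verification of (P2).* Consider a monomial in $(U^{\mathrm I},U^{\mathrm{II}})$ of weight less than $\ell$. Counting multiplicity, it has at most one factor of weight at least $\ell/2$. Its mean is therefore the same under $\Pi_0$ and $\Pi_*$.

Under $\Pi_*$, integrating out the unshared coordinates of $U^{\mathrm{II}}$ leaves a multiple of a monomial in $U^{\mathrm I}$ of weight less than $\ell$. Such a monomial is orthogonal to $\rho$, so the mean is also the same under $\Pi_1$.

Now expand the joint density $\prod_if_{\theta(\varepsilon\chi_Q(w_i);U^{g_i})}(x_i)$ in powers of $\varepsilon$. The coefficient of $\varepsilon^r$ is a linear combination of monomials of weight $r$. All terms with $r<\ell$ cancel in $F_1-F_0$, which leaves a remainder $O(\varepsilon^\ell)=O(\delta)$.

*Verification of (P3).* The null holds under $\Pi_0$ by construction. Under $\Pi_1$, equation (8) with $\mu=1_e$ gives the mean $c_2\lambda_{1_e}\varepsilon^\ell\int\chi^\ell$, a nonzero multiple of $\delta$. This proves case (i).

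#### B.3 Necessity of the Confounding Condition

Take $\int\chi=0$. Let $f_0$ be standard normal, and perturb only $\eta_e$. With $t=\varepsilon\chi_Q(w)$, $t'=\varepsilon'\chi_Q(w)$ and three independent uniforms per group, set
$$\eta_e^g=U_1^gt+U_2^g\,tt',\qquad\pi^g=1+U_3^gt'.$$
Each cube has covariate probability $h^q$, as required.

Under $\Pi_0$, the groups share $U_1$ and $U_2$. Under $\Pi_*$, they share only $U_1$. All other coordinates are independent. Define $\Pi_1$ as before, now with
$$\rho=P_{(0,1,0)}-P_{(1,0,1)},$$
which has conditional mean zero given $U_1$.

In $(1+U_3t')(U_1t+U_2tt')^r$, the monomials $U_2$ and $U_1U_3$ occur only when $r=1$, and then both have coefficient $tt'$. This polynomial is therefore orthogonal to $\rho$ for all $r\le M$. Property (P1) follows by Taylor expansion as before.

When $\varepsilon'=0$, the joint density depends only on the shared variable $U_1$, so $F_1=F_0$. When $\varepsilon=0$, it is a polynomial of degree at most $M$ in $(U_3^{\mathrm I},U_3^{\mathrm{II}})$. This polynomial is orthogonal to $\rho(U^{\mathrm I})$, so again $F_1=F_0$. Integrating the mixed derivative in $(\varepsilon,\varepsilon')$ gives $F_1-F_0=O(\varepsilon\varepsilon')$, which proves (P2).

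Finally, the null holds under $\Pi_0$, and the mean in (P3) is $c_2\varepsilon\varepsilon'\int\chi^2$. This completes the proof of Theorem 3. ∎

#### B.4 Proof of Theorem 1

Suppose that (1) holds. Take $\ell=L/2$ if $L$ is finite, and otherwise take any $\ell\ge2$ with $\ell s\ge q/2$. Theorem 2 gives $\hat\alpha^g-\alpha^g=O_P(n^{-1/2})$ uniformly over the model. The test that rejects when $\|\hat\alpha^{\mathrm I}-\hat\alpha^{\mathrm{II}}\|\ge Cn^{-1/2}/2$ then shows that $e$ is root-$n$ testable.

If either inequality in (1) fails, the corresponding case of Theorem 3 applies with $2\sigma/(2\sigma+q)<1/2$. Since $R_n$ is nonincreasing and $\iota$ is arbitrary, $R_n(Cn^{-1/2})\to1$ for every $C$. Case (i) uses only uniform covariates, which gives the last assertion. ∎
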